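\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{On the Limit Laws of Steele's Sequence Comparison Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T_{n,k}$ count the pairs of matching subsequences of a fixed length $k$ in
two independent random words of length $n$ with i.i.d.\ letters. I\c{s}lak and
\"Ozdemir stated a central limit theorem for $T_{n,k}$ when the letters are
uniform over a fixed alphabet. We show that this statement is false for every
$k\ge1$ and every alphabet with at least two letters, and we obtain the correct
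limit by a short elementary argument. For uniform letters from an alphabet of
size $a_n\ge2$, the central limit theorem holds if and only if $a_n\to\infty$ and
$a_n=o(n^2)$. It also holds when both words have the same fixed non-uniform
letter distribution. Finally, for uniform letters and $a_n=o(n^2)$, a single
integral gives the asymptotics of $\E[\sum_k T_{n,k}]$, which simplifies and in
part corrects a second theorem of the same authors.
\end{abstract}

\section{Introduction}\label{sec:intro}

A classical measure of the similarity of two words is the length of their
longest common subsequences. For independent words with i.i.d.\ letters its mean
is asymptotically linear, as shown by Chv\'atal and Sankoff \cite{CS}. Its
fluctuations are much harder to study. See \cite{LM} for the order of the
variance for strongly biased binary letters, and \cite{HI} for a central limit
theorem under a lower bound on the variance.

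Statistics that count matches are more tractable. One of these is $D_2$, the
number of pairs of equal blocks of a given length in the two words. Lippert,
Huang and Waterman \cite{LHW} studied its limit laws and warned against assuming
normality when the letters are uniform. Kantorovitz et al.\ \cite{KBBW} took up
the uniform case and proved, among other things, approximate normality for
blocks of length one over large alphabets.

This paper concerns a counting statistic due to Steele \cite{Steele}. For
independent words $X=X_1\cdots X_n$ and $Y=Y_1\cdots Y_n$ with i.i.d.\ letters,
it is $T_n=\sum_{k=1}^nT_{n,k}$, where
\begin{equation}\label{def}
T_{n,k}=\sum_{I,J}\ \prod_{s=1}^k\one(X_{i_s}=Y_{j_s})
\end{equation}
and $I=\{i_1<\dots<i_k\}$, $J=\{j_1<\dots<j_k\}$ run over the $k$-subsets of
$[n]=\{1,\dots,n\}$. The main theorem of I\c{s}lak and \"Ozdemir
\cite[Theorem 3.1]{IO} asserts that, for fixed $k$ and uniform letters from a
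fixed alphabet of size $a$,
\begin{equation}\label{clt}
\frac{T_{n,k}-\E[T_{n,k}]}{\sqrt{\Var(T_{n,k})}}\longrightarrow_d\G,
\qquad n\to\infty,
\end{equation}
where $\G$ is standard normal.

\emph{This assertion is false, so it cannot be proved as stated.} Take $k=1$ and
the alphabet $\{-1,1\}$. Since $\one(x=y)=(1+xy)/2$, the left side of
\eqref{clt} equals
\[
\Big(\frac1{\sqrt n}\sum_{i=1}^nX_i\Big)\Big(\frac1{\sqrt n}\sum_{j=1}^nY_j\Big).
\]
Its limit is a product of two independent standard normals, which has variance
$1$ and fourth moment $9$. We show that \eqref{clt} fails in the same way for all
fixed $k\ge1$ and $a\ge2$, and we prove the theorem that takes its place. We also
determine, for fixed $k$, exactly how the size of a uniform alphabet must grow
for \eqref{clt} to become true, and we prove \eqref{clt} for a fixed non-uniform
letter distribution. The corrected theorem needs only the expansion of a product
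and Lindeberg's theorem. The auxiliary random variables, the symmetrization and
the Berry--Esseen bound used in \cite{IO} are not needed.

The tools are classical. Our expansion is an instance of Hoeffding's projection
method \cite{Hoeffding}, and Janson and Szpankowski \cite{JS} apply it with the
same centered indicators to the subsequence counts of one word. The closest
earlier results are the joint asymptotic normality of those counts, in Janson
\cite{Janson} and in Even-Zohar, Lakrec and Tessler \cite{ELT}, and the
diagonalization of their covariance in \cite[Theorem 2]{ELT}. Since $T_{n,k}$ is
the inner product of two vectors of such counts, our limit law for a fixed
alphabet could also be deduced from these works. We prove it directly. We know of
no earlier correction of \eqref{clt}.

Throughout, $k\ge1$ is fixed, $n\to\infty$, and $\to_d$ denotes convergence in
distribution. We write $x_n\sim y_n$ if $x_n/y_n\to1$. Except in
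Theorem~\ref{thm:nonuniform} and Remark~\ref{rem:perm}, the letters are uniform
over $[a]$, where $a=a_n$ may depend on $n$. We set
\[
\lambda_r=\frac1{(k+r)!\,(k-1-r)!}\quad(0\le r<k),\qquad
\Lambda=\sum_{r=0}^{k-1}\lambda_r^2 .
\]

Section~\ref{sec:moments} gives the expansion of $T_{n,k}$ and the asymptotics of
its variance. The limit theorems are in Section~\ref{sec:limits}.
Section~\ref{sec:alphabet}, which can be read on its own, gives a short proof of
a corrected form of the asymptotics of $\E[T_n]$ in \cite[Theorem 5.1]{IO}.

\section{Moments of $T_{n,k}$}\label{sec:moments}

Let $h(x,y)=a\one(x=y)-1$. This function is symmetric, and for a uniform letter
$Z$ we have
\begin{equation}\label{h}
\E[h(x,Z)]=0,\qquad \E[h(x,Z)h(x',Z)]=h(x,x'),\qquad h(x,x)=a-1 .
\end{equation}
Define $w(i)\in\mathbb R^k$ and the sum $L$ by
\[
w_s(i)=\binom{i-1}{s}\binom{n-i}{k-1-s}\quad(0\le s<k),\qquad
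L=\sum_{i,j=1}^n\langle w(i),w(j)\rangle\,h(X_i,Y_j).
\]
Thus $w_s(i)$ is the number of $k$-subsets of $[n]$ whose $(s+1)$st smallest
element is $i$.

\begin{theorem}\label{thm:moments}
Suppose that $2\le a=o(n^2)$, which includes every constant $a\ge2$. Then
$\E[T_{n,k}]=\binom nk^2a^{-k}$ and
\[
a^k\big(T_{n,k}-\E[T_{n,k}]\big)=L+R,\qquad\text{where }\ \E[R^2]=o(\E[L^2]).
\]
Moreover, $a^{2k}\Var(T_{n,k})\sim\E[L^2]\sim(a-1)\Lambda\,n^{4k-2}$.
\end{theorem}

\begin{proof}
Write each indicator in \eqref{def} as $(1+h)/a$ and multiply out. This gives
\[
a^kT_{n,k}=\sum_{r=0}^k\ \sum_{|A|=|B|=r}c_{A,B}\,h_{A,B},\qquad
h_{A,B}=\prod_{t=1}^rh(X_{\alpha_t},Y_{\beta_t}).
\]
Here $A=\{\alpha_1<\dots<\alpha_r\}$ and $B=\{\beta_1<\dots<\beta_r\}$ are subsets
of $[n]$, and $c_{A,B}\le n^{2(k-r)}$ counts the pairs $I\supseteq A$,
$J\supseteq B$ such that the ranks of $A$ in $I$ equal the ranks of $B$ in $J$.
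The terms with $r=0$ and $r=1$ sum to $\binom nk^2$ and $L$, respectively. Let
$R$ be the sum of the others.

If $(A,B)\ne(A',B')$, then some $X_i$ or $Y_j$ occurs in exactly one factor of
$h_{A,B}h_{A',B'}$, and averaging over it gives zero by \eqref{h}. So the
$h_{A,B}$ are orthogonal, and $\E[h_{A,B}^2]=(a-1)^r$. The formula for the mean
follows, as do $a^{2k}\Var(T_{n,k})=\E[L^2]+\E[R^2]$ and
\[
\E[R^2]\le\sum_{r=2}^k n^{2r}\,n^{4(k-r)}(a-1)^r=o\big((a-1)\,n^{4k-2}\big).
\]
To evaluate $\E[L^2]$, note that $w_s(i)=n^{k-1}\big(b_s(i/n)+O(1/n)\big)$
uniformly in $i$, where
\[
b_s(u)=\frac{u^s(1-u)^{k-1-s}}{s!\,(k-1-s)!}.
\]
Riemann sums therefore give
\begin{equation}\label{gram}
n^{1-2k}\sum_{i=1}^nw_s(i)w_t(i)\longrightarrow M_{st}:=\int_0^1b_s(u)b_t(u)\,du .
\end{equation}
Hence
\[
\E[L^2]=(a-1)\sum_{s,t}\Big(\sum_iw_s(i)w_t(i)\Big)^2
\sim(a-1)\,n^{4k-2}\operatorname{tr}(M^2),
\]
and $\operatorname{tr}(M^2)=\Lambda$ by Lemma~\ref{lem:eig} below.
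\end{proof}

The lemma serves only to make the constants explicit. It is known in terms of the
Bernstein--Durrmeyer operator \cite{Derriennic}, and the same eigenvalues appear
in \cite[Theorem 2]{ELT}.

\begin{lemma}\label{lem:eig}
The eigenvalues of $M$ are $\lambda_0,\dots,\lambda_{k-1}$.
\end{lemma}

\begin{proof}
Identify $\mathbb R^k$ with the polynomials of degree less than $k$, through
their values at $0,\dots,k-1$. Let $f_r(t)=t(t-1)\cdots(t-r+1)$ for $0\le r<k$.
The binomial theorem gives $\sum_tf_r(t)b_t(u)=u^r/(k-1-r)!$, so by the beta
integral
\[
(Mf_r)(s)=\int_0^1\frac{u^r\,b_s(u)}{(k-1-r)!}\,du=\lambda_r\,(s+1)\cdots(s+r).
\]
Thus $M$ is triangular in the basis $(f_r)$, with diagonal entries $\lambda_r$.
\end{proof}

\section{Limit theorems for $T_{n,k}$}\label{sec:limits}

We begin with the setting of \cite[Theorem 3.1]{IO}.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $a\ge2$ be fixed, and let the letters be uniform. Then
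\[
\frac{T_{n,k}-\E[T_{n,k}]}{\sqrt{\Var(T_{n,k})}}\longrightarrow_d
\frac1{\sqrt{(a-1)\Lambda}}\sum_{\ell=1}^{a-1}\sum_{r=0}^{k-1}
\lambda_r\,\G_{\ell r}\G'_{\ell r},
\]
where the $\G_{\ell r}$ and $\G'_{\ell r}$ are independent standard normals. The
limit is not normal.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:moments} and Slutsky's theorem, it suffices to show that
$L/n^{2k-1}$ converges to the double sum. Complete the constant function $1$ to an
orthonormal basis $1,\phi_1,\dots,\phi_{a-1}$ of the real functions on $[a]$ with
the uniform measure. Then $h(x,y)=\sum_\ell\phi_\ell(x)\phi_\ell(y)$, so
\[
\frac L{n^{2k-1}}=\sum_{\ell=1}^{a-1}\langle U_\ell,V_\ell\rangle,\qquad
U_\ell=\sum_{i=1}^n\frac{\phi_\ell(X_i)\,w(i)}{n^{k-1/2}},\qquad
V_\ell=\sum_{j=1}^n\frac{\phi_\ell(Y_j)\,w(j)}{n^{k-1/2}}.
\]
The vector formed by all the $U_\ell$ and $V_\ell$ is a sum of independent
centered vectors of norm $O(n^{-1/2})$. By \eqref{gram}, its covariance matrix
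tends to the block diagonal matrix with $2(a-1)$ blocks equal to $M$. Lindeberg's
theorem shows that the $U_\ell$ and $V_\ell$ converge jointly to independent
$N(0,M)$ vectors. In an orthonormal eigenbasis of $M$, the limit of
$\langle U_\ell,V_\ell\rangle$ is $\sum_r\lambda_r\G_{\ell r}\G'_{\ell r}$, as
required.

The double sum has characteristic function
$\prod_r(1+\lambda_r^2t^2)^{-(a-1)/2}$. This decays like a negative power of
$|t|$, so the limit is not normal.
\end{proof}

\begin{remark}
The argument in \cite{IO} invokes a theorem of Chen and Shao \cite{ChenShao} on
$U$-statistics. That theorem assumes that the projection of the kernel on one
observation has positive variance, and this hypothesis is not verified in
\cite{IO}. For uniform letters, each product in \eqref{def} has conditional mean
$a^{-k}$ given the whole of either word, so the projections are constant.
\end{remark}

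Normality returns when the alphabet grows, provided it does not grow too fast. We
prove this by conditioning, a standard device for degenerate $U$-statistics whose
kernel varies with $n$; compare \cite{Hall}.

\begin{theorem}\label{thm:growing}
Let $k\ge1$ be fixed, and let the letters be uniform over an alphabet of size
$a=a_n\ge2$. Then \eqref{clt} holds if and only if $a_n\to\infty$ and
$a_n=o(n^2)$.
\end{theorem}

\begin{proof}
If $a_n$ does not tend to infinity, it is constant along a subsequence, and
Theorem~\ref{thm:main} rules out \eqref{clt}. If $a_n\ge\varepsilon n^2$ along a
subsequence for some $\varepsilon>0$, then along it the words have no common
letter with probability at least
$(1-n/a_n)^n\ge e^{-1/\varepsilon}+o(1)$. So $T_{n,k}$ has an atom whose mass is
bounded away from zero. This also rules out \eqref{clt}, because convergence to a
continuous distribution function is uniform.

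Now let $a\to\infty$ with $a=o(n^2)$, and put $\sigma^2=\E[L^2]$. By
Theorem~\ref{thm:moments}, it suffices to prove $L/\sigma\to_d\G$. Write
\[
\frac L\sigma=\sum_{j=1}^nD_j,\qquad D_j=\sum_{i=1}^nd_{ij}\,h(X_i,Y_j),\qquad
d_{ij}=\frac{\langle w(i),w(j)\rangle}{\sigma}=O\Big(\frac1{n\sqrt a}\Big).
\]
Here and below in this proof, the implied constants depend only on $k$. Given
$X$, the $D_j$ are independent and centered. By \eqref{h} and the identity
$(a-1)\sum_{i,j}d_{ij}^2=1$, their conditional variances sum to
\[
Q=1+2\sum_{i<i'}\Big(\sum_jd_{ij}d_{i'j}\Big)h(X_i,X_{i'}).
\]
The variables $h(X_i,X_{i'})$, $i<i'$, are orthogonal with second moment $a-1$,
and their coefficients are $O(1/(na))$. Thus $\E[(Q-1)^2]=O(1/a)\to0$.

Given $Y_j$, the variable $D_j$ is itself a sum of independent centered terms.
Since $\E[h(Z,y)^2]\le a$ and $\E[h(Z,y)^4]\le a^3$, we get
\[
\sum_j\E[D_j^4]=O\Big(n\cdot\frac{na^3+n^2a^2}{n^4a^2}\Big)
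=O\Big(\frac a{n^2}+\frac1n\Big)\longrightarrow0 .
\]
Realize the words for all $n$ on one probability space. Every subsequence has a
further subsequence along which $Q\to1$ and $\sum_j\E[D_j^4\mid X]\to0$ almost
surely. Along it, Lyapunov's theorem gives
$\E[e^{\mathrm itL/\sigma}\mid X]\to e^{-t^2/2}$ almost surely for each $t$.
Taking expectations completes the proof.
\end{proof}

For non-uniform letters the projections on single letters are not constant, and
Hoeffding's argument \cite{Hoeffding} applies directly.

\begin{theorem}\label{thm:nonuniform}
Let $k\ge1$ and $a\ge2$ be fixed. Let the letters of both words have a fixed
distribution $(p_1,\dots,p_a)$, with the $p_c$ positive and not all equal. Put
$q=\sum_cp_c^2$ and $\tau^2=\sum_cp_c^3-q^2$. Then $\tau^2>0$, \eqref{clt} holds,
and
\[
\Var(T_{n,k})\sim\frac{2\tau^2q^{2k-2}}{(k!\,(k-1)!)^2}\,n^{4k-1}.
\]
\end{theorem}

\begin{proof}
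The variables $p_{X_i}$ and $p_{Y_j}$ are i.i.d.\ and non-constant, with mean $q$
and variance $\tau^2$. Define $\rho_{I,J}$ by
\[
\prod_{s=1}^k\one(X_{i_s}=Y_{j_s})
=q^k+q^{k-1}\sum_{s=1}^k\big(p_{X_{i_s}}+p_{Y_{j_s}}-2q\big)+\rho_{I,J}.
\]
Then $\rho_{I,J}$ is bounded and has conditional mean zero given any single
letter. Hence $\E[\rho_{I,J}\rho_{I',J'}]=0$ unless
$|I\cap I'|+|J\cap J'|\ge2$, which holds for $O(n^{4k-2})$ quadruples. Summing
over $I$ and $J$ gives
\[
T_{n,k}-\E[T_{n,k}]
=q^{k-1}\binom nk\binom{n-1}{k-1}\sum_{i=1}^n\big(p_{X_i}+p_{Y_i}-2q\big)+R',
\qquad \E[R'^2]=O(n^{4k-2}).
\]
The variance of the first term has the stated asymptotics, so $R'$ is negligible.
The central limit theorem for i.i.d.\ sums finishes the proof.
\end{proof}

\section{Asymptotics of $\E[T_n]$ for alphabets of size $o(n^2)$}\label{sec:alphabet}

For uniform letters, \eqref{def} gives
$\E[T_n]=\sum_{k=1}^n\binom nk^2a_n^{-k}$. We also use this notation for the sum
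when $a_n$ is not an integer. In \cite[Theorem 5.1]{IO} the sum is estimated for
$a_n=an^\alpha$ in six ranges of $\alpha\in[0,2)$, by locating its largest term
and approximating binomial coefficients in each range. One formula covers all of
them. For constant $a_n>1$ it is a form of the Laplace--Heine formula for Legendre
polynomials \cite[Theorem 8.21.1]{Szego}, and our proof is Laplace's method.

\begin{theorem}\label{thm:mean}
If $1\le a_n=o(n^2)$, then
\[
\E[T_n]\sim\frac{a_n^{1/4}}{2\sqrt{\pi n}}\Big(1+\frac1{\sqrt{a_n}}\Big)^{2n+1}.
\]
\end{theorem}

\begin{proof}
Put $x=a_n^{-1/2}$ and $v=nx/(1+x)^2$, so that $v\ge nx/4\to\infty$. We have
$|1+xe^{\mathrm i\theta}|^2=(1+x)^2-4x\sin^2(\theta/2)$. Parseval's identity and
the substitution $\theta=t/\sqrt v$ give
\[
1+\E[T_n]=\frac1{2\pi}\int_{-\pi}^{\pi}|1+xe^{\mathrm i\theta}|^{2n}\,d\theta
=\frac{(1+x)^{2n}}{2\pi\sqrt v}\int_{-\pi\sqrt v}^{\pi\sqrt v}
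\Big(1-\frac{4v}n\sin^2\frac t{2\sqrt v}\Big)^ndt .
\]
The last integrand tends to $e^{-t^2}$. It lies between $0$ and
$e^{-4t^2/\pi^2}$, because $4v\le n$ and $|\sin(\theta/2)|\ge|\theta|/\pi$ for
$|\theta|\le\pi$. By dominated convergence the integral tends to $\sqrt\pi$, so
$1+\E[T_n]\sim(1+x)^{2n+1}/(2\sqrt{\pi nx})$. The added $1$ is negligible, since
$\E[T_n]\ge n^2/a_n\to\infty$.
\end{proof}

\begin{remark}
For constant $a_n$, Theorem~\ref{thm:mean} is the first row of the table in
\cite[Theorem 5.1]{IO}. For $a_n=an^\alpha$ with $a>0$ and $0<\alpha<2$, it says
that
\[
\E[T_n]=\frac{a_n^{1/4}}{2\sqrt{\pi n}}\,e^{F_n},\qquad
F_n=2n\log(1+x)+o(1),\qquad x=a_n^{-1/2}.
\]
Expanding the logarithm gives the middle column below. The last column is the
expansion of the exponent printed in \cite{IO}, where the parameter $k^*$ equals
$nx/(1+x)$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
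\begin{tabular}{|c|c|c|}
\hline
$\alpha$ & $F_n$ & exponent in \cite{IO}\\ \hline
$(0,2/3)$ & $2nx-(1+o(1))\,nx^2$ & $2nx-(\frac12+o(1))\,nx^2$\\ \hline
$[2/3,1)$ & $2nx-nx^2+\frac23nx^3+o(1)$ & $2nx+o(1)$\\ \hline
$1$ & $2nx-\frac1a+o(1)$ & $2nx+\frac3{2a}$\\ \hline
$(1,2)$ & $2nx+o(1)$ & $2nx$\\ \hline
\end{tabular}
\end{center}
Since $nx^2=n^{1-\alpha}/a$, the entries of \cite{IO} are correct for $\alpha=0$
and $1<\alpha<2$, and incorrect for $0<\alpha\le1$.
\end{remark}

\begin{remark}\label{rem:perm}
The remaining row of that table concerns two independent uniform permutations and
is quoted from Lifschitz and Pittel \cite{LP}. It follows in the same way. In this
model, with $x=n^{-1/2}$,
\[
1+\E[T_n]=\sum_{k=0}^n\binom nk\frac1{k!}
=\frac1{2\pi}\int_{-\pi}^\pi(1+xe^{\mathrm i\theta})^n
\exp(e^{-\mathrm i\theta}/x)\,d\theta .
\]
The integrand is
$\exp\big(2\sqrt n\cos\theta-\frac12e^{2\mathrm i\theta}+O(n^{-1/2})\big)$,
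uniformly in $\theta$. Substituting $\theta=tn^{-1/4}$ and using dominated
convergence as before, we obtain
$\E[T_n]\sim n^{-1/4}e^{2\sqrt n}/(2\sqrt{\pi e})$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ChenShao} L.~H.~Y. Chen and Q.-M. Shao, Normal approximation for
nonlinear statistics using a concentration inequality approach,
\emph{Bernoulli} 13 (2007), 581--599.

\bibitem{CS} V. Chv\'atal and D. Sankoff, Longest common subsequences of two
random sequences, \emph{J. Appl. Probab.} 12 (1975), 306--315.

\bibitem{Derriennic} M.~M. Derriennic, Sur l'approximation de fonctions
int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es,
\emph{J. Approx. Theory} 31 (1981), 325--343.

\bibitem{ELT} C. Even-Zohar, T. Lakrec and R.~J. Tessler, Spectral analysis of
word statistics, arXiv:2012.00742.

\bibitem{Hall} P. Hall, Central limit theorem for integrated square error of
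multivariate nonparametric density estimators, \emph{J. Multivariate Anal.} 14
(1984), 1--16.

\bibitem{Hoeffding} W. Hoeffding, A class of statistics with asymptotically
normal distribution, \emph{Ann. Math. Statist.} 19 (1948), 293--325.

\bibitem{HI} C. Houdr\'e and \"U. I\c{s}lak, A central limit theorem for the
length of the longest common subsequences in random words, arXiv:1408.1559.

\bibitem{IO} \"U. I\c{s}lak and A.~Y. \"Ozdemir, On an alternative sequence
comparison statistic of Steele, \emph{Discrete Math. Theor. Comput. Sci.} 22:1
(2020), \#18; arXiv:1803.04052.

\bibitem{Janson} S. Janson, Asymptotic normality for $m$-dependent and
constrained $U$-statistics, with applications to pattern matching in random
strings and permutations, arXiv:2106.09401.

\bibitem{JS} S. Janson and W. Szpankowski, Hidden words statistics for large
patterns, arXiv:2003.09584.

\bibitem{KBBW} M.~R. Kantorovitz, H.~S. Booth, C.~J. Burden and S.~R. Wilson,
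Asymptotic behavior of $k$-word matches between two uniformly distributed
sequences, \emph{J. Appl. Probab.} 44 (2007), 788--805.

\bibitem{LM} J. Lember and H. Matzinger, Standard deviation of the longest common
subsequence, \emph{Ann. Probab.} 37 (2009), 1192--1235.

\bibitem{LP} V. Lifschitz and B. Pittel, The number of increasing subsequences of
the random permutation, \emph{J. Combin. Theory Ser. A} 31 (1981), 1--20.

\bibitem{LHW} R.~A. Lippert, H. Huang and M.~S. Waterman, Distributional regimes
for the number of $k$-word matches between two random sequences,
\emph{Proc. Natl. Acad. Sci. USA} 99 (2002), 13980--13989.

\bibitem{Steele} J.~M. Steele, Long common subsequences and the proximity of two
random strings, \emph{SIAM J. Appl. Math.} 42 (1982), 731--737.

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American
Mathematical Society, Providence, 1975.

\end{thebibliography}

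\end{document}
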